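# Inference of Automata Without Reset in Time Polynomial in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivest and Schapire showed that a finite automaton can be inferred without a reset, from experiments and counterexamples, in time polynomial in either its number of states $n$ or its diversity $D$. We give an algorithm for the same problem that is polynomial in the *rank* $r$ of the automaton. The rank never exceeds $n$ or $D$, and it can be exponentially smaller than both. With probability $1-\delta$, the algorithm outputs a perfect model after at most $2r+\lg(2/\delta)$ counterexamples, compared with the earlier $O(n^2)$ and $O(kD^3)$ for $k$ basic actions. More generally, $2r/(\ell+1)+\lg(2/\delta)$ counterexamples suffice if the number of actions is allowed to grow by a factor of about $k^\ell$. We prove that this trade-off is optimal up to a constant factor in the number of counterexamples.

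## 1. Introduction

Consider a robot facing a box that holds $s$ bits, of which only the first is visible. The robot has five buttons. They rotate the bits, exchange the first two, flip the first, clear the first, and add the second to the first modulo 2. The robot is not told what the buttons do, and it is given no way of putting the box back as it was found. Can it learn to predict the visible bit?

Rivest and Schapire (1993) gave the first general answers to questions of this kind. Their learner experiments with an unknown automaton in one continuous run, and a teacher supplies a counterexample whenever it conjectures a wrong model. Let $k$ be the number of basic actions, $m$ the length of the longest counterexample, and $\delta$ the probability of failure. Their state-based algorithm (their Theorem 2) infers an $n$-state automaton with

$$O\big(n^3(n+m)(n\log(n/\delta)+kn+\log m)\big)$$

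actions and $O(n^2)$ counterexamples. Their diversity-based algorithm (their Theorem 5) infers an automaton of diversity $D$ with

$$O\big(kD^4(m+D)(mD+\log(kD/\delta))\big)$$

actions and $O(kD^3)$ counterexamples. Neither bound helps our robot, since both $n$ and $D$ are at least $2^s$. The rank of the box, defined in Section 2, is at most $s+1$.

With a reset, learning in terms of the rank is well understood. Angluin's (1987) algorithm was extended to multiplicity automata by Bergadano and Varricchio (1996) and by Beimel *et al.* (2000). Also with a reset, Balcázar *et al.* (1994) showed how to trade counterexamples for experiments when learning ordinary automata.

Less is known without a reset. Freund *et al.* (1997) treat randomly labeled automata, and Ron and Rubinfeld (1997) treat automata of small cover time. Groz *et al.* (2020, 2026) develop practical methods based on homing sequences. Wiewiora (2005) and Wolfe, James, and Singh (2005) estimate linear models of stochastic systems from a single run, without worst-case polynomial bounds for exact inference. To our knowledge, the bounds of Rivest and Schapire remain the best published for arbitrary automata, and no algorithm polynomial in the rank was known.

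The obstacle is that their state-based algorithm runs a separate learner for each output of a homing sequence. In an automaton of small rank there may be exponentially many outputs, and the robot may never see the same one twice. We instead learn about linear combinations of the states visited. When a prediction fails, we make no attempt to revisit the state responsible. We show that the failed experiment itself enlarges one of two spaces of dimension at most $r$.

In sum, we improve the theorems of Rivest and Schapire in two respects.

* The size parameter drops from $n$ or $D$ to the rank $r$. Our algorithm executes $\tilde O(kr^4(r+m)(r^2+m))$ actions, where $\tilde O$ hides powers of $\log(krm/\delta)$. It needs no bound on $r$, and the environment need not be finite or strongly connected.
* The number of counterexamples drops to $2r+\lg(2/\delta)$, which is at most $2n+\lg(2/\delta)$ for every automaton. It can be lowered further along a trade-off that we prove optimal.

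For $m\ge r$, our action bound is at most their diversity-based bound with $r$ in place of $D$, up to logarithms. It does not always beat their state-based bound. If $k$ is fixed and $r$, $m$ and $n$ are of the same order, we use $\tilde O(n^7)$ actions against their $\tilde O(n^5)$, and the gain is in counterexamples alone.

## 2. Three Representations of Automata

### 2.1. States and Diversity

An *environment* has a set $Q$ of states, a set $B$ of $k\ge2$ basic actions, deterministic transitions, an initial state, and an output function $\gamma:Q\to\mathbb F$. Here $\mathbb F$ is a field known to the learner. For binary outputs we take $\mathbb F=GF(2)$. We exclude the trivial case in which $\gamma$ is identically zero.

We write $qa$ for the state reached from $q$ by the sequence $a\in B^*$. The empty sequence is $\lambda$, and $B^{\le \ell}$ is the set of sequences of length at most $\ell$.

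A *test* is an action sequence $t$. It defines the function $[t]:q\mapsto\gamma(qt)$. The *result* of executing a test is the last output observed. The number of states is $n=|Q|$, and the *diversity* $D$ is the number of distinct functions $[t]$.

### 2.2. The Rank-Based Representation

For a set $Y$ of tests, let $\operatorname{span}(Y)$ be the linear span of the functions $[t]$ with $t\in Y$, and let $\dim(Y)$ be its dimension. We abbreviate $[t]\in\operatorname{span}(Y)$ to $t\in\operatorname{span}(Y)$. The *rank* of the environment is

$$r=\dim(B^*).$$

Clearly $r\le\min(n,D)$. When all states are reachable, $r$ is the usual Hankel rank. Rudary and Singh (2003) proposed essentially this representation as a refinement of diversity.

In the box of Section 1, every test is an affine function of the $s$ bits, so $r\le s+1$. All $2^s$ states are mutually reachable and distinguishable. The sum of any subset of the bits is a test, so $D\ge2^s$.

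A *virtual state* is a finite formal combination $\varphi=\sum_i\alpha_iq_i$ of states, with $\alpha_i\in\mathbb F$. Every state is a virtual state. We put

$$\varphi a=\sum_i\alpha_i(q_ia),\qquad \varphi(t)=\sum_i\alpha_i\gamma(q_it),\qquad \varphi|Y=(\varphi(t))_{t\in Y}.$$

Then $(\varphi a)(t)=\varphi(at)$. For finite $Y$, two facts follow from the definitions.

**(F1)** If $t\in\operatorname{span}(Y)$, there is a linear form $f$ on $\mathbb F^Y$ with $\varphi(t)=f(\varphi|Y)$ for all $\varphi$.

**(F2)** The vectors $\varphi|Y$ form a subspace of $\mathbb F^Y$ of dimension $\dim(Y)\le r$.

#### 2.2.1. Linear Automata

Our conjectures are *linear automata*, also called multiplicity automata. Their states are vectors, each action is a linear map, and the output is a linear form. The simple-assignment automata conjectured by Rivest and Schapire are the special case in which each coordinate is updated by copying one coordinate.

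## 3. Linear Homing Sequences

Let $h$ be an action sequence, and let $H$ be a set of prefixes of $h$. By executing $h$ from a state $p$, the learner observes the vector $p|H$, which we call the *signature*.

We say that a test $t$ is *settled* if $ht\in\operatorname{span}(H)$. By (F1), the value of a settled test at $ph$ is a linear function of the signature of $p$. If every test is settled, we call $h$ a *linear homing sequence*. This relaxes the diversity-based homing sequences of Rivest and Schapire, in which $ht$ must be equivalent to a single prefix of $h$.

Their construction carries over. If $t$ is not settled, replace $h$ by $ht$ and add the new $h$ to $H$. This increases $\dim(H)$, so it can happen at most $r$ times. Our algorithm extends $h$ in this way, although it cannot always tell whether the appended test was already settled.

## 4. A Rank-Based Algorithm for General Automata

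We use the learning model of Rivest and Schapire. The learner executes actions and observes outputs, and it may conjecture a model of the environment as seen from the current state $q$. The model is *perfect* if it predicts $\gamma(qz)$ for every $z$. Otherwise the teacher returns any mispredicted $z$. (If the teacher only promises an error somewhere along $z$, the learner executes $z$ and keeps the prefix up to the first error.) Let $m\ge1$ bound the lengths of the counterexamples.

Running time counts an operation in $\mathbb F$ as one step. Over a fixed finite field this is ordinary running time.

### 4.1. Using Virtual States in Place of a Reset

The algorithm keeps $h$, $H$, and a suffix-closed set $U$ of tests containing $\lambda$. Given an integer parameter $\ell\ge0$, it works with the sets

$$E=B^{\le\ell}U,\qquad X=E\cup BE.$$

Prefixing tests by all short sequences is a device from conformance testing (Vasilevskii, 1973; Chow, 1978).

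The run is divided into *phases*, during which these objects are fixed. A phase consists of *rounds*, each of which begins by executing $h$. A phase ends when a prediction fails on some sequence $z$. We then append $z$ to $h$ and, as Maler and Pnueli (1995) do with counterexamples, add all suffixes of $z$ to $U$. Everything else is discarded.

Within a phase, knowledge is stored in *partial linear maps*, that is, linear maps defined on a subspace. A *blank* map is defined only at $0$. If a map is undefined at $v$, we *extend* it by assigning a value to $v$ and closing under linearity. This is the standard way to learn a linear function while knowing where it is known (Li, Littman, and Walsh, 2008).

There are two main maps.

* The map $S$, from $\mathbb F^H$ to $\mathbb F^E$, is meant to send $\varphi|H$ to $(\varphi h)|E$.
* The map $N$, from $\mathbb F^E$ to $\mathbb F^X$, is meant to send $\varphi|E$ to $\varphi|X$.

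Let $K$ be the domain of $N$. For $v\in K$ and $b\in B$, put $v\cdot b=(N(v)_{be})_{e\in E}$. Define $v\cdot w$ for a sequence $w$ by iteration, as far as this is possible.

The procedure SEARCH$(v)$ looks for a way out of $K$. It keeps a queue, initially holding $\lambda$, and repeatedly removes a sequence $w$. If $v\cdot w\notin K$, it returns $w$. Otherwise, if $v\cdot w$ is outside the span of the vectors kept so far, it keeps this vector and enqueues $wb$ for every $b\in B$.

A returned sequence has length at most $\dim K$, since each of its proper prefixes contributed a kept vector. If the queue empties, the kept vectors span a subspace of $K$ that contains $v$ and is closed under all actions. In that case $z\mapsto(v\cdot z)_\lambda$ is computed by a linear automaton, which we denote $\mathcal M(v)$.

### 4.2. Forming and Checking Claims

Let $q$ be the state just after $h$ is executed. To extend $S$ or $N$, we need the values of many tests at a single state $qw$, yet we can execute only one of them. We therefore assemble the values from earlier rounds and then check them.

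A *claim* is a pair $(w,y)$ with $y\in\mathbb F^Y$, where $Y$ is $E$ or $X$. It is *true* if $y=(qw)|Y$. Put $c=3\ell+4$. The procedure CHECK$(w,y)$ behaves as follows.

* With probability $1/(1+c|Y|)$, it *accepts* without executing anything.
* Otherwise it picks $x\in Y$ uniformly and executes $wx$. If the result differs from $y_x$, it *fails on* $wx$. If not, the round simply ends.

A false claim is thus at least $c$ times as likely to fail as to be accepted. Rivest and Schapire also re-execute random experiments to expose inconsistencies.

Claims for $S$ are assembled from partial linear forms $g_e$ on $\mathbb F^H$, one for each $e\in E$. Claims for $N$ need more care, because the vector $v$ under which a result is recorded is only a prediction. For each $x\in X\setminus E$ we keep $2\tau+1$ partial linear forms on $\mathbb F^E$, called the *drafts* of $x$, and we let them vote. The parameter $\tau$ is set at the start of each phase.

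### 4.3. The Complete Algorithm

The algorithm is shown in Fig. 1.

```
Input:  access to the environment; 0 < δ < 1; an integer ℓ ≥ 0
Output: a perfect model
Procedure:
 1 h ← λ;  H ← ∅;  U ← {λ}
 2 for i = 1, 2, ... do                                       [a phase]
 3   E ← B^{≤ℓ}U;  X ← E ∪ BE;  τ ← ⌈lg(12 i² |X| / δ)⌉
 4   make S, N, all g_e and all drafts blank
 5   repeat                                                   [a round]
 6     execute h, observing the signature σ
 7     if S(σ) is undefined then
 8       if some g_e(σ) is undefined then
             execute e, and extend g_e by σ ↦ the result
 9       else y ← (g_e(σ) : e ∈ E);
             if CHECK(λ, y) accepts then extend S by σ ↦ y
10     else if SEARCH(S(σ)) returns a sequence w then
11       v ← S(σ)·w
12       if some draft is undefined at v then
13         pick x ∈ X uniformly; execute wx, with result a
14         if x ∈ E and a ≠ v_x then fail on wx
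15         if x ∉ E and some draft of x is undefined at v then
               extend one such draft by v ↦ a
16       else
17         y_x ← v_x for x ∈ E;
           y_x ← a most frequent value of x's drafts at v for x ∉ E
18         if CHECK(w, y) accepts then extend N by v ↦ y
19     else if CHECK(λ, S(σ)) accepts then
20       conjecture M(S(σ)); if it is perfect, stop and output it;
         otherwise fail on the counterexample
21   until the round fails on some sequence z
22   h ← hz;  H ← H ∪ {h};  U ← U ∪ {suffixes of z}
```

FIG. 1. A rank-based inference algorithm.

**Theorem 1.** *Let $\Lambda=\lg(k^{\ell+1}rm/\delta)$ and $R=r+\Lambda$. In any environment of rank $r$, and with any teacher, the algorithm of Fig. 1 has the following properties with probability at least $1-\delta$. It halts and outputs a perfect model after executing*

$$O\big(k^{\ell+1}R^4(R+m)(R^2+m)\Lambda^2\big)$$

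*actions and receiving at most*

$$\frac{2r}{\ell+1}+\lg\frac2\delta$$

*counterexamples. Its running time is polynomial in $k^{\ell+1}$, $r$, $m$ and $\log(1/\delta)$.*

*Proof.* We show first that failures make progress, then that phases are short, and finally that there are few phases.

In any round, let $p$ be the state before line 6, and let $q=ph$. A phase is *spoiled* if a false claim is accepted during it. A *record* for $x$ is an extension of one of its drafts at line 15. The record is *bad* if $v\ne(qw)|E$.

**Lemma 2.** *Suppose that a phase is not spoiled, that no test receives more than $\tau$ bad records in it, and that it ends by failing on $z$. Then $z$ is not settled, or some suffix of $z$ lies outside $\operatorname{span}(E)$. If $z$ is a counterexample, the second alternative holds.*

*Proof.* Suppose first that the failure occurs at line 9, so that $z=e\in E$. The form $g_e$ was built from observed pairs $(p'|H,\;p'(he))$. If $e$ were settled, then by (F1) all such pairs, including the current one, would lie on the graph of one linear form. The prediction $g_e(\sigma)$ would then be correct. So $z$ is not settled.

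For the other failures we use the fact that all accepted claims were true. By linearity, this gives two invariants.

1. If $S(\sigma)$ is defined, some virtual state $\varphi$ has $\varphi|H=\sigma$ and $(\varphi h)|E=S(\sigma)$.
2. If $v\in K$, some virtual state $\varphi$ has $\varphi|E=v$ and $\varphi|X=N(v)$. Consequently $(\varphi b)|E=v\cdot b$ for all $b\in B$.

Write $z=wx$ as in the algorithm, taking $w=z$ and $x=\lambda$ for a counterexample. Let $w=b_1\cdots b_s$. For $0\le j\le s$, put

$$v_j=S(\sigma)\cdot b_1\cdots b_j,\qquad u_j=b_{j+1}\cdots b_sx.$$

Assume that every suffix of $z$ lies in $\operatorname{span}(E)$. Assume also that $z$ is settled or is a counterexample. We derive a contradiction.

By (F1), there are linear forms $f_j$ with $\varphi(u_j)=f_j(\varphi|E)$ for all $\varphi$. If $x\in E$, we choose $f_s$ to be the $x$-coordinate. For $j<s$ we have $v_j\in K$. With $\varphi$ as in invariant 2,

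$$f_j(v_j)=\varphi(u_j)=(\varphi b_{j+1})(u_{j+1})=f_{j+1}(v_{j+1}).$$

Hence $f_0(v_0)=f_s(v_s)$.

Next, $f_0(v_0)=\gamma(qz)$. If $z$ is a counterexample, this holds because the claim $v_0=q|E$ has just been accepted. If $z$ is settled, take $\varphi$ as in invariant 1. Since $\varphi|H=p|H$, we get

$$f_0(v_0)=\varphi(hz)=p(hz)=\gamma(qz).$$

Finally, $f_s(v_s)$ is the value that the algorithm predicted. This is immediate if $x\in E$. If $x\notin E$, the failure occurred at line 18, so all drafts of $x$ are defined at $v_s$. A draft with no bad record agrees with $f_s$ on its domain. At least $\tau+1$ of the $2\tau+1$ drafts have no bad record, so $y_x=f_s(v_s)$.

The prediction was therefore correct, a contradiction. ∎

The next lemma explains the role of $\ell$.

**Lemma 3.** *If some suffix of $z$ lies outside $\operatorname{span}(B^{\le\ell}U)$, then adding the suffixes of $z$ to $U$ increases $\dim(U)$ by at least $\ell+1$.*

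*Proof.* Let $W$ be the span of the enlarged set, and let $\Delta$ be the increase in dimension. For a function $f$ on $Q$, write $bf$ for the function $q\mapsto f(qb)$. Define

$$V_0=\operatorname{span}(U),\qquad V_{j+1}=W\cap\Big(V_j+\sum_{b\in B}bV_j\Big).$$

By induction, $V_j\subseteq\operatorname{span}(B^{\le j}U)$. These spaces increase within $W$, and they remain constant once two consecutive ones agree. Thus $V_{\Delta+1}=V_\Delta$.

The empty suffix of $z$ lies in $V_\Delta$. If $bu$ is a suffix and $[u]\in V_\Delta$, then $[bu]\in W\cap bV_\Delta\subseteq V_\Delta$. So every suffix lies in $\operatorname{span}(B^{\le\Delta}U)$, which forces $\Delta>\ell$. ∎

To bound the length of a phase, we use two standard probabilistic facts. Here "the past" includes the hidden state and everything else that precedes the random choice of the round.

**Lemma 4.** (a) *Call certain outcomes of a round harmful. Suppose that, given the past, each round is at least $\kappa$ times as likely to end the phase without a harmful outcome as it is to have one. Then the phase has $s$ or more harmful outcomes with probability at most $(\kappa+1)^{-s}$.*

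(b) *Suppose that certain rounds, selected on the basis of the past, earn rewards in $[0,\beta]$ with conditional mean at least 1. Let $\mu\ge0$ and $M=\lceil2(\mu+\beta\tau)\rceil$. The probability that at least $M$ rounds are selected, and that the first $M$ earn at most $\mu$ in total, is at most $e^{-\tau}$.*

*Proof.* (a) Starting from any point, the next round that is harmful or ends the phase is harmful with probability at most $1/(\kappa+1)$. Apply this $s$ times.

(b) If fewer than $M$ rounds are selected, pad the sequence with rewards $\beta$. By convexity, each reward $Z$ satisfies

$$\mathbf E[e^{-Z/\beta}\mid\text{past}]\le1-(1-e^{-1})/\beta\le e^{-1/(2\beta)}.$$

Markov's inequality bounds the probability in question by $e^{\mu/\beta-M/(2\beta)}\le e^{-\tau}$. ∎

Line 13 samples $x$ uniformly so that bad records cannot concentrate on one test. This is slow when only a few drafts are undefined at $v$. The next lemma shows that this seldom happens. Its proof uses the sampling method of Clarkson and Shor (1989).

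**Lemma 5.** *Let $V_1,\dots,V_J$ be subspaces of a space $V$ of dimension at most $r$, which may grow over time but never shrink. A step chooses a vector $v\in V$ that is missing from exactly $j\ge1$ of them, and enlarges one of these to contain $v$. The step costs $1/j$. Then any sequence of steps costs at most $8r(\lg J+2)$.*

*Proof.* Fix the sequence and an integer $a\ge1$. Form a set $I$ by including each index independently with probability $1/(2a)$.

Consider a step with $j\le a$. The probability that $I$ contains the enlarged subspace, and none of the other $j-1$ that miss $v$, is

$$\frac1{2a}\Big(1-\frac1{2a}\Big)^{j-1}\ge\frac1{4a}.$$

In that event the step enlarges $\bigcap_{i\in I}V_i$, which can happen at most $r$ times. Taking expectations, at most $4ar$ steps have $j\le a$. So the steps with $a/2<j\le a$ cost at most $8r$ in total. Now sum over $a=1,2,4,\dots,2^{\lceil\lg J\rceil}$. ∎

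**Lemma 6.** *Given the history before phase $i$, with probability at least $1-\delta/(4i^2)$ the phase accepts at most $\tau$ false claims, gives no test more than $\tau$ bad records, and ends within $O(|X|r\tau^2)$ rounds. In that case $\dim K\le r+\tau$ throughout the phase.*

*Proof.* By Lemma 4(a) with $\kappa=c$, more than $\tau$ false claims are accepted with probability at most $2^{-\tau}$.

Fix $x\in X\setminus E$. If line 13 is reached with $v\ne(qw)|E$, then $x$ is picked with probability $1/|X|$, and line 14 fails with probability at least $1/|X|$. By Lemma 4(a) with $\kappa=1$, the test $x$ receives more than $\tau$ bad records with probability at most $2^{-\tau}$.

The vectors $v$ in true claims accepted at line 18 are linearly independent, and each has the form $(qw)|E$. By (F2) there are at most $r$ of them. So $\dim K\le r+\tau$ when at most $\tau$ false claims are accepted.

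There are four kinds of rounds to count.

*Rounds that extend some $g_e$.* Signatures lie in a space of dimension at most $r$. So there are at most $r|E|$ such rounds.

*Rounds that call CHECK.* Award $\beta=1+c|X|$ for an acceptance. Line 9 accepts at most $r$ times, line 18 at most $r+\tau$ times, and line 19 at most once. Lemma 4(b) with $\mu=\beta(2r+\tau+1)$ gives $O(c|X|(r+\tau))$ rounds.

*Rounds that reach line 13 with $v\ne(qw)|E$.* Award $|X|$ for a failure, which occurs at most once. Lemma 4(b) with $\beta=\mu=|X|$ gives $O(|X|\tau)$ rounds.

*Rounds that reach line 13 with $v=(qw)|E$.* Put $\beta=(2\tau+1)|X|$, which bounds the number of drafts. If $j$ drafts are undefined at $v$, they belong to at least $j/(2\tau+1)$ tests. A record is therefore made with probability at least $j/\beta$, and we award $\beta/j$ for it. Apply Lemma 5 to the space $V$ of all vectors $\varphi|E$ and to its intersections with the domains of the drafts. The total reward is at most $\mu=8\beta r(\lg\beta+2)$. Since $\lg\beta=O(\tau)$, Lemma 4(b) gives $O(|X|r\tau^2)$ rounds.

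Because $|X|\ge2^{\ell+1}$, we have $c=O(\tau)$. The four counts thus sum to $O(|X|r\tau^2)$. The exceptional events have total probability at most

$$(|X|+4)2^{-\tau}\le3|X|2^{-\tau}\le\delta/(4i^2).\qquad∎$$

We can now finish the proof of the theorem. Since $\sum_i\delta/(4i^2)<\delta/2$, the conclusions of Lemma 6 hold in all phases with probability at least $1-\delta/2$.

By Lemma 4(a), each phase is spoiled with conditional probability at most $1/(c+1)$. Let $s$ and $u$ count the spoiled and unspoiled phases so far. The quantity $2^s(1-1/c)^u$ is a nonnegative supermartingale, because its expected factor of change in one phase is at most

$$\frac2{c+1}+\frac c{c+1}\Big(1-\frac1c\Big)=1.$$

It starts at 1, so with probability at least $1-\delta/2$ it never exceeds $2/\delta$. Assume from now on that both of these events occur.

The sum $\dim(H)+\dim(U)$ starts at 1, never decreases, and is at most $2r$. By Lemma 2, every unspoiled phase that fails increases it. Allowing for a final successful phase, we have $u\le2r$. Therefore

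$$s\le\lg\frac2\delta+2r\lg\Big(1+\frac1{3(\ell+1)}\Big)\le\lg\frac2\delta+\frac r{\ell+1}.$$

So there are $O(R)$ phases, each of them finite. The algorithm halts, and it can do so only with a perfect model.

Each phase receives at most one counterexample. By Lemmas 2 and 3, a counterexample in an unspoiled phase increases $\dim(U)$ by at least $\ell+1$. The number of counterexamples is thus at most $r/(\ell+1)+s$, as claimed.

It remains to count actions. Let $\tau^*$ be the largest value of $\tau$ in the run. A failed sequence is either a counterexample or a member of $U$ preceded by at most $r+\tau^*+\ell+1$ actions. Since $U$ is suffix-closed,

$$|U|=O\big(R(R+\tau^*+m)\big),\qquad |X|\le2k^{\ell+1}|U|.$$

Line 3 now gives $\tau^*\le\lg\tau^*+O(\Lambda)$, so $\tau^*=O(\Lambda)$. Hence $|X|=O(k^{\ell+1}R(R+m))$. By Lemma 6, the total number of rounds is

$$O\big(k^{\ell+1}R^3(R+m)\Lambda^2\big).$$

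By induction over the $O(R)$ phases, every member of $U$ and every executed sequence $wx$ has length $O(R^2+m)$. Thus $|h|=O(R(R^2+m))$, and the same bound holds for the number of actions in a round. Multiplying gives the stated bound on actions.

The remaining work in a round is Gaussian elimination on systems of size polynomial in $|X|$, $|H|$ and $\tau$. This gives the time bound and completes the proof of Theorem 1. ∎

## 5. A Lower Bound on the Number of Counterexamples

We show next that the trade-off in Theorem 1 cannot be improved by more than a constant factor, even for ordinary automata. The construction is a chain of combination locks, in the tradition of Angluin (1981) and Balcázar *et al.* (1994). Without a reset, we must also ensure that the learner cannot discover where a guess went wrong by observing when it returns to the start.

The learner may be randomized and may conjecture models of any form. Its final output counts as a conjecture.

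**Theorem 7.** *Let $a,\ell\ge1$ and $n=(2a+1)\ell$. There are a distribution on strongly connected $n$-state automata with binary outputs, and a teacher, with the following property. For every learner that executes at most $T$ actions, with probability at least $1-(T+a)/k^\ell$, each of its first $a$ conjectures is refuted by a counterexample of length at most $n$.*

*Proof.* Choose *keys* $s_1,\dots,s_{2a}\in B^\ell$ independently and uniformly. The automaton has *live* states $0,1,\dots,2a\ell$ and *dead* states $d_1,\dots,d_{\ell-1}$. We write $d_\ell$ for the initial state 0.

From a live state $j<2a\ell$, symbol number $j+1$ of $s_1\cdots s_{2a}$ leads to $j+1$. Every other action from a live state $j$ leads to $d_{(j\bmod\ell)+1}$. Every action from a dead state $d_j$ leads to $d_{j+1}$. The output is 1 exactly at the states $\ell,2\ell,\dots,2a\ell$. This automaton is strongly connected.

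Divide the learner's actions into consecutive blocks of length $\ell$. For $j\le2a$, a block begun at state $(j-1)\ell$ is a *guess* at $s_j$. It ends at $j\ell$ if it equals $s_j$, and at 0 otherwise. All outputs strictly inside a block are 0.

Suppose that the learner makes its $i$th conjecture, $i\le a$, without having reached state $(2i-1)\ell$. The teacher forms a sequence $u$ leading to that state, by leaving the dead states with a fixed action and then following the keys. It returns the first mispredicted sequence $uy$ with $y\in B^\ell$, if there is one. This sequence has length at most $n$. In all other situations the teacher gives any valid answer.

Consider a modified run in which every guess at $s_j$ completed before conjecture $\lceil j/2\rceil$ ends at state 0. Stop this run if the teacher finds no mispredicted $uy$, if the learner attempts more than $T$ actions, or once conjecture $a$ is answered.

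In the modified run, all that the learner sees before the $i$th answer is independent of $s_{2i-1},\dots,s_{2a}$. Each guess that is forced to fail therefore equals its key with probability $k^{-\ell}$. There are at most $T$ such guesses.

Moreover, the $i$th conjecture and the sequence $u$ are jointly independent of $s_{2i}$. The true result of $uy$ is 1 exactly when $y=s_{2i}$. So the conjecture predicts all these results correctly with probability at most $k^{-\ell}$.

With probability at least $1-(T+a)/k^\ell$, none of these coincidences occurs. The real run then agrees with the modified one, and the theorem follows. ∎

To compare the two theorems, let $m$ be bounded by a fixed polynomial in $n$. Consider an action budget $T$ with $(kn)^C\le T\le k^{n/C}$, where $C$ is a sufficiently large constant.

Apply Theorem 1 with $\delta=1/3$ and $\ell=\lfloor\frac12\log_kT\rfloor$. It infers every environment of rank at most $n$ with $\sqrt T\,(kn)^{O(1)}\le T$ actions and $O(n/\log_kT)$ counterexamples.

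Conversely, apply Theorem 7 with $\ell=\lceil\log_k(6T)\rceil$ and $a=\lfloor(n/\ell-1)/2\rfloor$. On automata with at most $n$ states, a learner using fewer than $a=\Omega(n/\log_kT)$ counterexamples succeeds with probability at most $1/3$.

Throughout this range, the number of counterexamples required is therefore

$$\Theta\!\left(\frac{n}{\log_kT}\right),$$

whether $n$ bounds the number of states or only the rank. For fixed $k$ and a sufficiently large polynomial budget, this is $\Theta(n/\log n)$.

## 6. Conclusions and Open Questions

An automaton can be inferred without a reset in time polynomial in its rank. This covers every class of environments for which the state-based or diversity-based bounds of Rivest and Schapire are polynomial, and also classes for which both are exponential. For sufficiently large action budgets, the number of counterexamples is optimal up to a constant factor.

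We do not know the best bound on the number of actions. Two features of our algorithm look wasteful. The set $U$ may hold about $r(r+m)$ tests although it spans at most $r$ dimensions, and its tests may grow to length about $r^2+m$. Removing this waste might give a rank-based algorithm that matches the state-based action bound even when $r=n$. We also leave open whether randomization can be avoided, and whether the method extends to noisy outputs.
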